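\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{System Interpolation Without Quadrature:\\
A Short Proof of the Subspace Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pirastehzad and Besselink showed that a subspace inclusion decides
whether a continuous-time linear time-invariant system can interpolate
all input-state trajectories of a discrete-time one by piecewise
polynomials of a given degree. We give a short, self-contained proof of
this theorem. It rests on one matrix identity and on the fact that a
nonzero polynomial of degree at most $N$ has at most $N$ zeros. It uses
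neither orthogonal polynomials nor quadrature, and it applies to any
distinct nodes of the sampling interval that include the initial time.
The Gauss--Radau nodes of the original statement are a special case. By
a separate argument, we then determine all pairs of systems that satisfy
the inclusion. In particular, a controllable system with controllability
index $\kappa$ interpolates every discrete-time linear system of the
same dimensions if $N\geq 2\kappa+1$, and none otherwise.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrollers} for continuous-time plants are often
designed in layers. A trajectory is planned for a discrete-time model,
where complex specifications are easier to handle, and the plant is then
made to follow the plan. Such a design is sound only if the plant can
execute what the model allows. This calls for a way to compare two
systems that evolve on different time axes.

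Pirastehzad and Besselink \cite{PB} proposed \emph{system interpolation}
for this purpose. The plant must pass through the planned states and
inputs at the sampling instants, with state and input both polynomial of
degree at most $N$ in between. Their main result
\cite[Theorem~1]{PB} expresses this property as an inclusion between the
images of two explicit matrices, and their discretization and synthesis
procedures are built on it. The aim of this paper is to prove that
result by simpler means.

\subsection{Related Works}
Systems on a common time axis can be compared through bisimulation
\cite{Pappas,vdS} or its approximate versions \cite{GP}. For the
comparison across time axes considered here, the closest work is
\cite{PB}, which contains the only earlier proof of the theorem known to
us. That proof reduces the problem to one sampling interval by
induction. It obtains a nodal representation of polynomials from the
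orthogonality of shifted Legendre polynomials and the exactness of
Gauss--Radau quadrature, and derives necessary matrix equations from it.
For the converse, it rebuilds a candidate trajectory, evaluates the
$\mathcal{L}_2$ norm of its residual by quadrature, and solves an error
equation. We take from \cite{PB} the definitions, the two matrices, the
use of nodal values as unknowns, and the idea of working on one
interval. Writing a differential equation at nodes by means of a
differentiation matrix is standard in collocation methods; see,
\textit{e.g.,} \cite{Garg}.

Our supplementary result is related to polynomial steering. Ailon and
Langholz \cite{AL} showed that a controllable system $\dot x=Ax+Bu$ of
order $n$ can be driven between any two states with polynomial input and
state of degree $2(n-\operatorname{rank}B)+1$; see also \cite{ABGL}.
Constructing polynomial trajectories by interpolating a flat output is
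also a well-established technique \cite{FLMR,SK}.

\subsection{Contributions}
First, we prove \cite[Theorem~1]{PB} in full. A single identity shows
that the defect of the linear equation behind the inclusion is the list
of defects of a polynomial boundary value problem. This identity serves
both implications, and counting zeros replaces the Legendre expansion,
the quadrature rule, and the norm computation. The description of all
interpolating inputs in \cite[Theorem~2]{PB} follows at once.

Second, the proof shows that the Gauss--Radau nodes play no special role
in the theorem. Any $N+1$ distinct nodes in the sampling interval, one
of which is $0$, give a valid test.

Third, we solve the inclusion in terms of the reachable subspace and the
controllability index of the continuous-time system, without assuming
controllability. The proof of the main theorem does not depend on this
result.

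Section~\ref{Sec:Problem} fixes the setting, and
Section~\ref{Sec:Lagrange} records the facts about polynomials that we
use. The main theorem is proved in Section~\ref{Sec:Interpolation}.
Section~\ref{Sec:Discretization} contains the supplementary result, and
Section~\ref{Sec:Conclusion} concludes.

\subsection{Notation}
We write $\llbracket k,l\rrbracket=\{k,k+1,\ldots,l\}$ for integers
$k\leq l$. The image of a matrix $M$ is $\im M$, the operator $\col$
stacks vectors, and $\otimes$ is the Kronecker product. For square
matrices, $M_1\oplus M_2=M_1\otimes I+I\otimes M_2$. The space of
$\mathbb{R}^q$-valued polynomials of degree at most $N$ is
$\mathbb{P}_N^q$. We identify a polynomial with its restriction to an
interval of positive length.

\section{Problem Statement}\label{Sec:Problem}
Consider the linear time-invariant systems
\begin{align}
\Sigma_c:&\quad \dot x_c(t)=A_cx_c(t)+B_cu_c(t),\label{Sc}\\
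\Sigma_d:&\quad x_d(i+1)=A_dx_d(i)+B_du_d(i),\label{Sd}
\end{align}
both with states in $\mathbb{R}^n$ and inputs in $\mathbb{R}^m$. Their
solutions from the initial state $x_0$ are denoted by
$x_c(\cdot;x_0,u_c)$ and $x_d(\cdot;x_0,u_d)$. A sampling time $\tau>0$
and an integer $N\geq1$ are fixed throughout, and the four system
matrices are arbitrary. The problem is to decide from these data whether
every trajectory of \eqref{Sd} is obtained by sampling a trajectory of
\eqref{Sc} that is polynomial of degree at most $N$ on each sampling
interval.

\section{Lagrange Polynomials}\label{Sec:Lagrange}
Fix distinct nodes $t_0,t_1,\ldots,t_N\in[0,\tau]$ with $t_0=0$. A
nonzero scalar polynomial of degree at most $N$ has at most $N$ zeros.
Hence, for $p\in\mathbb{P}_N^q$,
\begin{equation}\label{Zeros}
p=0\quad\Longleftrightarrow\quad p(t_0)=p(t_1)=\cdots=p(t_N)=0.
\end{equation}
The Lagrange polynomial
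\begin{equation*}
\phi_i(t)=\prod_{j=0,\,j\neq i}^{N}\frac{t-t_j}{t_i-t_j}
\end{equation*}
equals $1$ at $t_i$ and $0$ at the other nodes. Thus, for any
$p_0,\ldots,p_N\in\mathbb{R}^q$, the polynomial $\sum_i\phi_ip_i$ takes
the value $p_j$ at $t_j$ for each $j$, and by \eqref{Zeros} it is the
only element of $\mathbb{P}_N^q$ that does so. In other words, $p(0)$
and
\begin{equation*}
\hat p=\col\big(p(t_1),\ldots,p(t_N)\big)
\end{equation*}
are coordinates on $\mathbb{P}_N^q$. As in \cite{PB}, let
\begin{align*}
\Phi&=\col\big(\phi_1(\tau),\ldots,\phi_N(\tau)\big),&
\psi_j&=\col\big(\dot\phi_1(t_j),\ldots,\dot\phi_N(t_j)\big),
\quad j\in\llbracket0,N\rrbracket,\\
\Psi&=\begin{bmatrix}\psi_1&\cdots&\psi_N\end{bmatrix},&
\sigma&=\begin{bmatrix}\dot\phi_0(t_1)&\cdots&\dot\phi_0(t_N)\end{bmatrix}.
\end{align*}
Evaluating $p=\sum_i\phi_i\,p(t_i)$ at $\tau$, and its derivative at
$t_j$, gives
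\begin{equation}\label{Nodal}
p(\tau)=(\Phi^\top\otimes I)\hat p+\phi_0(\tau)p(0),\qquad
\dot p(t_j)=(\psi_j^\top\otimes I)\hat p+\dot\phi_0(t_j)p(0).
\end{equation}

\section{System Interpolation}\label{Sec:Interpolation}
The following two notions are those of \cite[Definitions~1 and~2]{PB}.

\begin{definition}
Let $\ell\geq1$ and $s_d:\llbracket0,\ell\rrbracket\to\mathbb{R}^q$. The
set $\mathbb{I}_N^\tau(s_d)$ of \emph{$N$-th order interpolations} of
$s_d$ consists of the functions $s_c:[0,\ell\tau]\to\mathbb{R}^q$ that
satisfy $s_c(i\tau)=s_d(i)$ for all $i\in\llbracket0,\ell\rrbracket$ and
agree with an element of $\mathbb{P}_N^q$ on each closed interval
$[i\tau,(i+1)\tau]$, $i\in\llbracket0,\ell-1\rrbracket$.
\end{definition}

\begin{definition}\label{Def:System}
The system $\Sigma_c$ is an \emph{$N$-th order interpolator} of
$\Sigma_d$ with respect to $\tau$ if, for all $\ell\geq1$,
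$x_0\in\mathbb{R}^n$, and
$u_d:\llbracket0,\ell\rrbracket\to\mathbb{R}^m$, some input $u_c$
satisfies
\begin{equation}\label{Interp}
u_c\in\mathbb{I}_N^\tau(u_d),\qquad
x_c(\cdot;x_0,u_c)\big|_{[0,\ell\tau]}\in
\mathbb{I}_N^\tau\Big(x_d(\cdot;x_0,u_d)\big|_{\llbracket0,\ell\rrbracket}\Big).
\end{equation}
\end{definition}

The characterization is stated in terms of the matrices
\begin{equation*}
Q=\begin{bmatrix}
\psi_0^\top\otimes I&0\\
\Psi^\top\oplus(-A_c)&-I\otimes B_c\\
\Phi^\top\otimes I&0\\
0&\Phi^\top\otimes I
\end{bmatrix},\qquad
R=\begin{bmatrix}
A_c-\dot\phi_0(0)I&B_c&0\\
-\sigma^\top\otimes I&0&0\\
A_d-\phi_0(\tau)I&B_d&0\\
0&-\phi_0(\tau)I&I
\end{bmatrix}.
\end{equation*}

\begin{theorem}\label{Th:Main}
Let $\tau>0$ and $N\geq1$, and let $t_0=0,t_1,\ldots,t_N\in[0,\tau]$ be
distinct. Then $\Sigma_c$ is an $N$-th order interpolator of $\Sigma_d$
with respect to $\tau$ if and only if
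\begin{equation}\label{Inclusion}
\im R\subset\im Q.
\end{equation}
\end{theorem}

\begin{proof}
Let $d=\col(\xi,v,w)$ with $\xi\in\mathbb{R}^n$ and
$v,w\in\mathbb{R}^m$. Call
$(x,u)\in\mathbb{P}_N^n\times\mathbb{P}_N^m$ an \emph{arc for $d$} if
\begin{equation*}
\dot x=A_cx+B_cu,\qquad (x,u)(0)=(\xi,v),\qquad
(x,u)(\tau)=(A_d\xi+B_dv,\,w).
\end{equation*}
The pairs $(x,u)\in\mathbb{P}_N^n\times\mathbb{P}_N^m$ with
$(x,u)(0)=(\xi,v)$ correspond bijectively to the vectors
$z=\col(\hat x,\hat u)\in\mathbb{R}^{(n+m)N}$. For any such pair, put
$r=\dot x-A_cx-B_cu\in\mathbb{P}_N^n$. Multiplying out and applying
\eqref{Nodal} in each block row yields
\begin{equation}\label{Identity}
Qz-Rd=
\begin{bmatrix}
(\psi_0^\top\otimes I)\hat x+\dot\phi_0(0)\xi-A_c\xi-B_cv\\
(\Psi^\top\otimes I)\hat x+(\sigma^\top\otimes I)\xi
 -(I\otimes A_c)\hat x-(I\otimes B_c)\hat u\\
(\Phi^\top\otimes I)\hat x+\phi_0(\tau)\xi-A_d\xi-B_dv\\
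(\Phi^\top\otimes I)\hat u+\phi_0(\tau)v-w
\end{bmatrix}
=\begin{bmatrix}
r(0)\\ \hat r\\ x(\tau)-A_d\xi-B_dv\\ u(\tau)-w
\end{bmatrix}.
\end{equation}
By \eqref{Zeros}, the right-hand side vanishes exactly when $(x,u)$ is
an arc for $d$. So \eqref{Inclusion} says precisely that every $d$ has
an arc.

For necessity, apply Definition~\ref{Def:System} with $\ell=1$,
$x_0=\xi$, $u_d(0)=v$, and $u_d(1)=w$. The resulting state and input
form an arc for $d$.

For sufficiency, take $\ell$, $x_0$, and $u_d$, and write
$x_d=x_d(\cdot;x_0,u_d)$. For each $i\in\llbracket0,\ell-1\rrbracket$,
choose an arc for
\begin{equation}\label{Data}
d_i=\col\big(x_d(i),u_d(i),u_d(i+1)\big)
\end{equation}
and shift it to $[i\tau,(i+1)\tau]$. By \eqref{Sd}, it runs from
$(x_d(i),u_d(i))$ to $(x_d(i+1),u_d(i+1))$. The arcs therefore join into
a continuous pair $(x_c,u_c)$ of $N$-th order interpolations of $x_d$
and $u_d$. This pair satisfies \eqref{Sc} and $x_c(0)=x_0$, so
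$x_c=x_c(\cdot;x_0,u_c)$ by uniqueness of solutions, and \eqref{Interp}
holds.
\end{proof}

\begin{remark}
The statement of \cite[Theorem~1]{PB} is the case in which the nodes are
the zeros of $\mathfrak{L}_N^\tau+\mathfrak{L}_{N+1}^\tau$, where
$\mathfrak{L}_k^\tau$ is the Legendre polynomial of degree $k$ shifted
to $[0,\tau]$. That these zeros are distinct, lie in $[0,\tau]$, and
include $0$ belongs to the setting of that statement. It is also quickly
checked. Rodrigues' formula
$\mathfrak{L}_k^\tau=\frac{1}{k!\,\tau^k}\big(t^k(t-\tau)^k\big)^{(k)}$
gives
\begin{equation*}
\mathfrak{L}_N^\tau+\mathfrak{L}_{N+1}^\tau
=\frac{2}{N!\,\tau^{N+1}}\big(t^{N+1}(t-\tau)^N\big)^{(N)},
\end{equation*}
which vanishes at $0$ and, by repeated use of Rolle's theorem, at $N$
distinct points of $(0,\tau)$.
\end{remark}

Since \eqref{Identity} matches arcs with solutions of $Qz=Rd$ one to
one, it also describes all interpolating inputs. This recovers
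\cite[Theorem~2]{PB}.

\begin{corollary}
Given $\ell$, $x_0$, and $u_d$, define $d_i$ by \eqref{Data}. An input
$u_c:[0,\ell\tau]\to\mathbb{R}^m$ satisfies \eqref{Interp} if and only
if, for every $i\in\llbracket0,\ell-1\rrbracket$, the equation $Qz=Rd_i$
has a solution $z=\col(X_1^i,\ldots,X_N^i,U_1^i,\ldots,U_N^i)$, with
$X_j^i\in\mathbb{R}^n$ and $U_j^i\in\mathbb{R}^m$, such that
\begin{equation*}
u_c(i\tau+t)=\phi_0(t)u_d(i)+\sum_{j=1}^N\phi_j(t)U_j^i,
\qquad t\in[0,\tau].
\end{equation*}
\end{corollary}

\begin{proof}
By \eqref{Identity}, the condition says that the $i$-th piece of $u_c$
is the input of an arc for $d_i$. If this holds for all $i$, joining the
arcs as above gives \eqref{Interp}. Conversely, under \eqref{Interp},
the $i$-th pieces of the state and the input form an arc for $d_i$.
\end{proof}

\section{Discretization by System Interpolation}\label{Sec:Discretization}
With the main theorem proved, we ask which models $\Sigma_d$ a given
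$\Sigma_c$ interpolates. In \cite[Theorem~3]{PB}, this question is
reduced to a linear equation. Working with arcs gives an explicit
answer.

Write $A=A_c$ and $B=B_c$. Let $\mathcal{V}_0=\{0\}$ and
$\mathcal{V}_k=\im\begin{bmatrix}B&AB&\cdots&A^{k-1}B\end{bmatrix}$ for
$k\geq1$. The \emph{controllability index} $\kappa$ is the least
$k\geq0$ with $\mathcal{V}_k=\mathcal{V}_{k+1}$, and
$\mathcal{V}=\mathcal{V}_\kappa$ is the \emph{reachable subspace}. Since
$\mathcal{V}_{k+1}=\im B+A\mathcal{V}_k$, the space $\mathcal{V}$ is
$A$-invariant, contains $\im B$, and equals $\mathcal{V}_k$ for all
$k\geq\kappa$. By variation of constants and by differentiation,
respectively, every solution of $\dot x=Ax+Bu$ with polynomial $u$
satisfies
\begin{gather}
x(\tau)-e^{A\tau}x(0)\in\mathcal{V},\label{Drift}\\
x^{(k)}=A^kx+\sum_{j=0}^{k-1}A^{k-1-j}Bu^{(j)},\qquad k\geq0.
\label{Derivatives}
\end{gather}

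\begin{theorem}\label{Th:Explicit}
Let $\tau>0$ and $N\geq1$. Then $\Sigma_c$ is an $N$-th order
interpolator of $\Sigma_d$ with respect to $\tau$ if and only if
\begin{equation}\label{Explicit}
N\geq2\kappa+1\qquad\text{and}\qquad
\im\begin{bmatrix}A^{N+1}&A_d-e^{A\tau}&B_d\end{bmatrix}
\subset\mathcal{V}.
\end{equation}
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{Th:Main}, we must show that
\eqref{Explicit} holds if and only if every $d=\col(\xi,v,w)$ has an
arc.

For necessity, let $(x,u)$ be an arc for an arbitrary $d$. As
$x^{(N+1)}=0$, evaluating \eqref{Derivatives} at $0$ gives
$A^{N+1}\xi\in\mathcal{V}$, while \eqref{Drift} gives
$(A_d-e^{A\tau})\xi+B_dv\in\mathcal{V}$. This proves the inclusion in
\eqref{Explicit}. The degree bound is trivial if $\kappa=0$. Otherwise
$\mathcal{V}_{\kappa-1}\neq\mathcal{V}_\kappa$, so there are a row
vector $c$ annihilating $\mathcal{V}_{\kappa-1}$ and a vector $w$ with
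$cA^{\kappa-1}Bw=1$. Take an arc $(x,u)$ for $\col(0,0,w)$ and put
$f=cx$. By \eqref{Derivatives},
\begin{equation*}
f^{(k)}=cA^kx\quad(0\leq k<\kappa),\qquad
f^{(\kappa)}=cA^\kappa x+cA^{\kappa-1}Bu.
\end{equation*}
Here $x(0)=x(\tau)=0$, $u(0)=0$, and $u(\tau)=w$. Thus
$f^{(\kappa)}(\tau)=1$, and the nonzero polynomial $f$ vanishes to order
at least $\kappa+1$ at $0$ and to order $\kappa$ at $\tau$. Hence
$N\geq2\kappa+1$.

For sufficiency, we first show that any two points of
$\mathcal{V}\times\mathbb{R}^m$ are joined in time $\tau$ by a solution
$(x,u)$ of degree at most $2\kappa+1$. Since
$\im A^\kappa B\subset\mathcal{V}_\kappa$, there are $m\times m$
matrices $K_0,\ldots,K_\kappa$ with $K_\kappa=I$ and
$\sum_{i=0}^\kappa A^iBK_i=0$. Put
\begin{equation*}
H_j=\sum_{i=j+1}^{\kappa}A^{i-j-1}BK_i,\qquad
j\in\llbracket-1,\kappa\rrbracket.
\end{equation*}
Then $H_{-1}=H_\kappa=0$ and $H_{j-1}=AH_j+BK_j$ for
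$j\in\llbracket0,\kappa\rrbracket$. Consequently, for every
$y\in\mathbb{P}_{2\kappa+1}^m$, the pair
\begin{equation}\label{Flat}
x=\sum_{j=0}^\kappa H_jy^{(j)},\qquad u=\sum_{j=0}^\kappa K_jy^{(j)}
\end{equation}
solves $\dot x=Ax+Bu$. For $1\leq k\leq\kappa$, the image of
$H_{\kappa-k}-A^{k-1}B$ lies in $\mathcal{V}_{k-1}$, so by induction
$\im\begin{bmatrix}H_{\kappa-1}&\cdots&H_{\kappa-k}\end{bmatrix}
=\mathcal{V}_k$. At a given time, we can therefore give $x$ any value in
$\mathcal{V}$ by choosing $y,\ldots,y^{(\kappa-1)}$, and then give $u$
any value by choosing $y^{(\kappa)}$. These derivatives can be
prescribed at $0$ and at $\tau$ simultaneously. Indeed, the linear map
$y\mapsto(y^{(j)}(0),y^{(j)}(\tau))_{j=0}^\kappa$ is injective on
$\mathbb{P}_{2\kappa+1}^m$ by counting zeros with multiplicity, and thus
bijective by dimension. This proves the claim.

Now let $d=\col(\xi,v,w)$. Since
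$A^{N+1}\xi\in\mathcal{V}=\mathcal{V}_{N+1}$, we can choose the Taylor
coefficients of $\bar u\in\mathbb{P}_N^m$ so that
\begin{equation*}
A^{N+1}\xi+\sum_{j=0}^NA^{N-j}B\bar u^{(j)}(0)=0.
\end{equation*}
Let $\bar x=x_c(\cdot;\xi,\bar u)$. The function $g=\bar x^{(N+1)}$
satisfies $\dot g=Ag$, and $g(0)=0$ by \eqref{Derivatives}. Hence $g=0$
and $\bar x\in\mathbb{P}_N^n$. By \eqref{Drift} and \eqref{Explicit},
the vector $\eta=A_d\xi+B_dv-\bar x(\tau)$ lies in $\mathcal{V}$. The
claim provides a solution of degree at most $2\kappa+1\leq N$ from
$(0,v-\bar u(0))$ to $(\eta,w-\bar u(\tau))$. Adding it to
$(\bar x,\bar u)$ gives an arc for $d$.
\end{proof}

\begin{corollary}
The system $\Sigma_c$ is an $N$-th order interpolator of some system
\eqref{Sd} with respect to $\tau$ if and only if $N\geq2\kappa+1$ and
$\im A^{N+1}\subset\mathcal{V}$. If $(A,B)$ is controllable, then
$\Sigma_c$ is such an interpolator of every system \eqref{Sd} when
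$N\geq2\kappa+1$, and of none when $N\leq2\kappa$.
\end{corollary}

\begin{proof}
The two conditions are necessary by \eqref{Explicit}. If they hold,
$A_d=e^{A\tau}$ and $B_d=0$ satisfy \eqref{Explicit}. For a controllable
pair, $\mathcal{V}=\mathbb{R}^n$, so only the degree bound remains.
\end{proof}

\begin{remark}
Formula \eqref{Flat}, combined with two-point Hermite interpolation, is
the usual flatness-based construction \cite{FLMR,SK}, written without a
canonical form. We claim no novelty for that step. For controllable
systems, the sufficiency of $N\geq2n+1$ also follows by applying
\cite{AL} to \eqref{Sc} with an integrator added to each input.
Theorem~\ref{Th:Explicit} gives the exact degree required for system
interpolation and covers uncontrollable systems.
\end{remark}

\begin{example}
The double integrator studied in \cite[Section~VII]{PB} is controllable
with $\kappa=2$. The degree $N=5$ used there is thus the smallest
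possible one, and with this degree every pair $(A_d,B_d)$ is admissible
for every $\tau>0$. An arc has the form $x=\col(y,\dot y)$, $u=\ddot y$,
where $y$ has degree at most five and $y,\dot y,\ddot y$ are prescribed
at both endpoints. There is exactly one such $y$, which explains the
uniqueness of the interpolating input observed in \cite{PB}.
\end{example}

\section{Conclusion}\label{Sec:Conclusion}
The subspace inclusion of Pirastehzad and Besselink states, in Lagrange
coordinates, that a polynomial boundary value problem is solvable for
all data. Identity \eqref{Identity} and a count of zeros establish this
for any distinct nodes in $[0,\tau]$ that include $0$, and joining the
solutions end to end completes the proof of their theorem. The same
boundary value problem yields an explicit list of the discrete-time
linear models that a given linear system interpolates. For controllable
systems, admissibility depends only on the degree and the
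controllability index. A natural next step is to add bounds on the input
or the state, so that the comparison also distinguishes between models
of a controllable plant.

\end{document}
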